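# PLAYER DRIFT FROM THE NUMBER OF PLAYERS: A SHARP $\log n$ THRESHOLD AND A $\sqrt{\log n}$ COMMUNICATION COST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Yoon & Loizou (2025) formalized *player drift* in multiplayer federated learning (MpFL) and proposed PEARL-Prox to prevent it. We ask whether the number of players alone can cause drift when their total interaction is held fixed. Consider $\mu$-strongly monotone $n$-player games whose off-diagonal Jacobian has operator norm at most $\beta$. For quadratic games and for two players, $\beta\le\mu$ rules out drift. We show that the exact condition in general is $C_n\beta\le\mu$, for an explicit constant $C_n\in[\log n,\log n+1]$. Well beyond this threshold, PEARL-Prox needs regularization of order $\beta^2\log^2 n/\mu$. Changing the algorithm reduces the effect but cannot remove it: for $\beta\ge\mu$, the optimal deterministic communication complexity with unlimited local computation is $\Theta\big(\frac{\beta}{\mu}\sqrt{\log n}\,\log\epsilon^{-1}\big)$.

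## 1 INTRODUCTION

In multiplayer federated learning (Yoon et al., 2025), each client is a player with its own objective, and the goal is an equilibrium. Between communications, a player optimizes against the last broadcast actions of the others. If all players do so thoroughly, the joint action may move away from the equilibrium. Yoon & Loizou (2025) formalize this player drift and prevent it by regularizing each local objective.

Their example of drift is the two-player game $\frac\mu2x_1^2+x_1x_2-\frac\mu2x_2^2$ with $\mu<1$, where the interaction is stronger than the monotonicity. In quadratic games this is the only possible cause, however many players there are. We ask about the nonlinear case:

*Can a game drift when all of its linearizations are weakly coupled? If so, what does this cost in communication?*

The difficulty is that the players evaluate their gradients at $n$ different points, since each sees its own new action and everyone else's old one. No single Jacobian describes a round. Bounding the players separately loses a factor $\sqrt n$, whereas quadratic games lose nothing. We determine the true loss.

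### 1.1 MAIN CONTRIBUTIONS

⋄ **The exact threshold for player drift.** Outdated actions amplify the coupling by at most an explicit factor $C_n=\log n+\mathcal O(1)$, which is optimal for every $n$ (Theorem 3.1). This gives the exact drift threshold for greedy players (Theorem 3.2).

⋄ **The regularization that PEARL-Prox needs.** We locate it within a factor $4+o(1)$ as $C_n\beta/\mu\to\infty$ (Theorem 3.3).

⋄ **An accelerated algorithm.** For $\beta\ge\mu$, Accelerated PEARL-Prox uses $\mathcal O(\frac\beta\mu\sqrt{\log n}\log\epsilon^{-1})$ rounds, regardless of the smoothness of the local objectives (Theorem 4.2).

⋄ **A matching lower bound.** Every deterministic algorithm pays the factor $\sqrt{\log n}$, even with unlimited local computation and message size (Theorem 5.1).

## 2 MPFL: FORMULATION AND RELATED RESULTS

### 2.1 FORMULATION AND ASSUMPTIONS

There are $n\ge2$ players. Player $i$ chooses $x_i\in\mathbb R^{d_i}$ to minimize $f_i(x_i;x_{-i})$. We write $F_i=\nabla_{x_i}f_i$ and call $F=(F_1,\dots,F_n)$ the joint gradient operator. Norms are Euclidean or operator norms, and logarithms are natural. For a matrix $A$, $\operatorname{off}A$ denotes $A$ with its $n$ diagonal blocks set to zero.

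**Assumption 2.1.** $F$ is locally Lipschitz and $\mu$-strongly monotone: $\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2$ for all $x,y$.

**Assumption 2.2.** $\|\operatorname{off}DF(x)\|\le\beta$ for almost every $x$.

Let $\mathcal G_n(\mu,\beta)$ be the class of these games, for $\mu,\beta>0$. Each has a unique equilibrium $x^\star$, the zero of $F$. Yoon & Loizou (2025) require only quasi-strong monotonicity, but also require smoothness and star-cocoercivity. All our hard instances have globally Lipschitz $F$, so they satisfy those assumptions too.

After $x$ is broadcast, the players can evaluate
$$F(y\mid x):=\big(F_1(y_1;x_{-1}),\dots,F_n(y_n;x_{-n})\big)$$
at any $y$. One round of exact PEARL-Prox with parameter $\lambda\ge0$ maps $x$ to the unique solution $y=\mathcal T^F_\lambda(x)$ of
$$F(y\mid x)+\lambda(y-x)=0.\tag{1}$$
The case $\lambda=0$ is the greedy player dynamics, $\mathrm{GP}=\mathcal T_0^F$. Following Yoon & Loizou (2025), *player drift* occurs if $\|\mathcal T^F_\lambda(x)-x^\star\|>\|x-x^\star\|$ for some $x$.

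### 2.2 CLOSELY RELATED RESULTS: SIMILARITIES AND DIFFERENCES

**Coupling constants.** Zindari et al. (2025) assume
$$\|F(y\mid x)-F(y)\|\le L_c\|x-y\|\tag{2}$$
and prove fast convergence of local updates when $L_c/\mu$ is small. Latafat et al. (2026) use (2), and a uniform version of it, to set the step size of corrected best responses. Their playerwise estimate gives $L_c\le\sqrt n\,\beta$ under Assumption 2.2. We find the best possible bound on $L_c$ in terms of $\beta$.

**Communication complexity.** Luo et al. (2026) settle two-agent saddle problems among gradient-span methods and extend their upper bound to many agents. Their method, like the forward correction of Latafat et al. (2026), follows (1) with an extragradient step. Under strong monotonicity, the standard analysis of such a step gives $\mathcal O((1+L_c/\mu)\log\epsilon^{-1})$ rounds. For $\beta\ge\mu$, our rate is smaller by a factor $\sqrt{\log n}$ even after our sharp bound on $L_c$ is substituted. We know of no earlier lower bound that grows with $n$ for fixed $\mu$ and $\beta$.

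## 3 PLAYER DRIFT WITH MANY PLAYERS

With $m=\lceil n/2\rceil$, define
$$C_n=\sum_{k=2}^{m}\frac1{\sqrt{k(k-1)}}+\sqrt{\frac{n-m}{m}},\qquad B=C_n\beta .$$
Then $C_2=1$, $C_3=\sqrt2$, $C_4=1+1/\sqrt2$, and $\log n\le C_n\le\log n+1$.

**Theorem 3.1.** Every game in $\mathcal G_n(\mu,\beta)$ satisfies
$$\|F(y\mid x)-F(y)\|\le C_n\beta\,\|x-y\|\quad\text{for all }x,y.\tag{3}$$
For every $n,\mu,\beta$, the constant is optimal, even with scalar actions.

The proof moves the players from $x$ to $y$ so that they arrive in a random order. Players who have arrived stand still, so Assumption 2.2 controls all their gradients at once. Each doubling of their number costs $\mathcal O(\beta)\|x-y\|$.

**Theorem 3.2.** Over games in $\mathcal G_n(\mu,\beta)$ and points $x\ne x^\star$,
$$\sup\frac{\|\mathrm{GP}(x)-x^\star\|}{\|x-x^\star\|}=\frac{C_n\beta}{\mu}.$$
Hence greedy players are free of drift throughout the class if and only if $C_n\beta\le\mu$.

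For comparison, suppose $F$ is affine, with block diagonal part $D$ and off-diagonal part $E$. Then the ratio is at most $\|D^{-1}E\|\le\beta/\mu$. So for any fixed $\beta/\mu<1$ and large enough $n$, there is a game that drifts although GP is a contraction for each of its linearizations.

**Theorem 3.3.** If $\lambda>\frac{B^2}{2\mu}$, then on every game in $\mathcal G_n(\mu,\beta)$, exact PEARL-Prox satisfies
$$\|x^R-x^\star\|^2\le\Big(1+\frac{2\mu}\lambda-\frac{B^2}{\lambda^2}\Big)^{-R}\|x^0-x^\star\|^2 .$$
If $0\le\lambda<\frac{B^2}{8\mu}-\frac{B+\mu}2$, it exhibits player drift on some game in the class with $d_i=2$.

Drift is a property of a single round. The number of players can also cause lasting divergence, even when all players share one objective.

**Proposition 3.4.** Suppose $\beta(\log n-11)>17(\mu+2\lambda)$. Some game in $\mathcal G_n(\mu,\beta)$ with scalar actions and $f_1=\dots=f_n$ has a PEARL-Prox trajectory that diverges geometrically.

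## 4 ACCELERATED PEARL-Prox: ALGORITHM DESIGN AND ANALYSIS

A round of PEARL-Prox is an inexact proximal step, with error governed by $B\approx\beta\log n$. In contrast, the failure of $F$ to be a gradient is governed by $\beta$ alone, because the diagonal blocks of $DF$ are symmetric. After regularization of order $\beta$, the game is close enough to a minimization problem for momentum to work. This replaces $\log n$ by its square root.

### 4.1 MOMENTUM ON A REGULARIZED GAME

---
**Algorithm 1** $\mathrm{Halve}(G,\nu,x^0)$

Set $M=2B+\nu$, $K=\lceil6\sqrt{M/\nu}\rceil$, $a_k=\frac k{2M}$, $A_k=\frac{k(k+1)}{4M}$, $z^0=x^0$.

**for** $k=1,\dots,K$ **do**

- $y^k\leftarrow(A_{k-1}x^{k-1}+a_kz^{k-1})/A_k$
- Broadcast $y^k$ and set $x^k\leftarrow\mathcal T^G_M(y^k)$
- Broadcast $x^k$ and set $z^k\leftarrow z^{k-1}-a_kG(x^k)$

**Output:** $x^K$

---

**Lemma 4.1.** Let $G$ be the joint gradient operator of a game in $\mathcal G_n(\nu,\beta)$ with $\nu\ge10\beta$, and let $G(p)=0$. Then Algorithm 1 satisfies $\|x^K-p\|\le\frac12\|x^0-p\|$.

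### 4.2 CONVERGENCE AND COMMUNICATION EFFICIENCY

Algorithm 2 is an extragradient method whose subproblems are solved by Algorithm 1. Its inner loop raises the regularization gradually, which avoids an extra factor $\log\log n$. Each player updates only its own blocks, and only actions are communicated.

---
**Algorithm 2** Accelerated PEARL-Prox

**Input:** Initial point $c^0$, number of epochs $T$

Set $\nu=10\beta+\mu$. Let $S\ge1$ be the least integer with $2^S\nu\ge2B$.

**for** $t=0,\dots,T-1$ **do**

- $u^0\leftarrow c^t$ and $G^0\leftarrow F+\nu(\cdot-c^t)$
- **for** $s=0,\dots,S-1$ **do**
  - Obtain $u^{s+1}$ from $u^s$ by three successive calls of $\mathrm{Halve}(G^s,2^s\nu,\cdot)$
  - $G^{s+1}\leftarrow G^s+2^s\nu(\cdot-u^{s+1})$
- Broadcast $u^S$ and set $y\leftarrow\mathcal T_0^{G^S}(u^S)$
- Broadcast $y$ and set $c^{t+1}\leftarrow\big(\nu c^t+2\mu y-F(y)\big)/(\nu+2\mu)$

**Output:** $c^T$

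---

The complexity is governed by
$$\chi=\frac{\sqrt{\beta(\beta+\mu)\log n}}{\mu}.$$

**Theorem 4.2.** On every game in $\mathcal G_n(\mu,\beta)$, Algorithm 2 satisfies
$$\|c^T-x^\star\|^2\le(1+2\mu/\nu)^{-T}\|c^0-x^\star\|^2,$$
and each epoch takes $\mathcal O(1+\sqrt{B/\nu})$ rounds. Thus $\mathcal O((1+\chi)\log\epsilon^{-1})$ rounds reduce the squared distance by any factor $\epsilon\le1/4$.

## 5 A MATCHING LOWER BOUND

We allow the following algorithms. In round $r$, the algorithm broadcasts an arbitrary joint action $x^r$, chosen from everything it has learned. It then learns the *entire function* $F(\cdot\mid x^r)$. After $R$ rounds it outputs a point $\hat x$. This covers any amount of local computation against the broadcast actions, and messages of any size.

**Theorem 5.1.** For all $n\ge2$, $\mu,\beta>0$ and $R\geq 0$, there is a dimension $d$ with the following property. For every deterministic $R$-round algorithm and initial point $x^0$, some game in $\mathcal G_n(\mu,\beta)$ with $d_i=d$ gives
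$$\|\hat x-x^\star\|^2\ge\tfrac12e^{-282R/\chi}\|x^0-x^\star\|^2 .$$

**Corollary 5.2.** For $\chi\ge1$ and $\epsilon\le1/4$, the deterministic communication complexity of $\mathcal G_n(\mu,\beta)$ is $\Theta(\chi\log\epsilon^{-1})$.

The hard game is a chain of coordinates. Each link has stiffness of order $\beta\log n$ when all players move together, but exerts no force on a player who moves alone. Local computation therefore reveals only one link per round.

## 6 CONCLUSION

With the coupling held fixed, the number of players lowers the drift threshold by exactly $C_n$ and raises the optimal number of rounds by a factor of order $\sqrt{\log n}$.

Our lower bound does not cover general randomized algorithms, fixed action dimensions, or players who can evaluate their gradients at arbitrary hypothetical actions of the others. We also leave open the exact constant in Theorem 3.3 and the local sample cost of Algorithm 2 with stochastic gradients.

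## REFERENCES

- Z. Allen-Zhu. How to make the gradients small stochastically. NeurIPS, 2018.
- Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.
- W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, G. Gidel. Accelerating smooth games by manipulating spectral shapes. AISTATS, 2020.
- F. Facchinei, J.-S. Pang. Nash equilibria: the variational approach. In *Convex Optimization in Signal Processing and Communications*, 2009.
- N. Kalton. Nonlinear commutators in interpolation theory. Mem. AMS, 1988.
- N. Kalton, N. Peck. Twisted sums of sequence spaces and the three space problem. Trans. AMS, 1979.
- G. Lan, Y. Ouyang, Z. Zhang. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. Preprint, 2023.
- P. Latafat, T. Tatarenko, A. Bemporad. Correcting best responses: Decision-dependent proximal point methods for monotone games. arXiv:2612.21003, 2026.
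- J. Lee, E. Ryu, C. Yun. Nesterov acceleration with operator decomposition. arXiv:2604.11105, 2026.
- R. Luo, A. Rodomanov, S. Stich. Efficient gradient methods for distributed saddle problems. arXiv:2605.18604, 2026.
- R. Monteiro, B. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. SIAM J. Optim., 2013.
- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. 1983.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. 2004.
- M. Solodov, B. Svaiter. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. Set-Valued Anal., 1999.
- T. Yoon, S. Choudhury, N. Loizou. Multiplayer federated learning: Reaching equilibrium with less communication. 2025.
- T. Yoon, N. Loizou. PEARL-Prox: Proximal algorithm for resolving player drift in multiplayer federated learning. 2025.
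- A. Zindari, P. Yazdkhasti, A. Rodomanov, T. Chavdarova, S. Stich. Decoupled SGDA for games with intermittent strategy communication. ICML, 2025.

# A FURTHER DISCUSSION OF RELATED WORK

**Best responses and nonlinear commutators.** Classical contraction conditions for best responses bound each Jacobian block separately (Facchinei & Pang, 2009), which discards cancellation between blocks. Our examples are inspired by Banach space theory. The map $u\mapsto(u_i\log(|u_i|/\|u\|))_i$ of Kalton & Peck (1979) nearly commutes with diagonal contractions, yet is at distance of order $\log n$ from linear maps. Lemma B.2 uses a smoothed and centered version of it. The use of ranks in Lemma B.1 is related to the rank-based maps of Kalton (1988).

**Algorithms and lower bounds.** Algorithm 1 is the scheme of Monteiro & Svaiter (2013), which we analyze without a potential function. The outer step of Algorithm 2 follows Solodov & Svaiter (1999), and its growing regularization follows Allen-Zhu (2018) and Lan et al. (2023). Azizian et al. (2020) accelerate games locally when the Jacobian spectrum lies in a thin ellipse. Lee et al. (2026) accelerate monotone problems using a decomposition of the operator, which we do not have. Chain instances and resisting oracles come from Nemirovski & Yudin (1983) and Nesterov (2004), and were applied to communication by Arjevani & Shamir (2015).

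# B MISSING PROOFS FOR SECTIONS 3–5

We use two consequences of Assumption 2.2.

**(P1)** If $x_i=x_i'$ for all $i\in I$, then $\sum_{i\in I}\|F_i(x)-F_i(x')\|^2\le\beta^2\|x-x'\|^2$.

**(P2)** The line integral of $F$ around a triangle is at most $2\beta$ times its area in absolute value.

For smooth $F$, (P1) follows by integrating along a segment. Property (P2) is Stokes' theorem, because symmetry of the diagonal blocks gives $\|DF-DF^\top\|\le2\beta$. The general case follows by mollification, which preserves this symmetry and Assumption 2.2. In the same way, monotonicity of a Lipschitz map can be checked on its Jacobian almost everywhere.

### B.1 PROOF OF THEOREM 3.1

Define $w_k=1/\sqrt{k(k-1)}$ for $2\le k\le m$ and $w_k=1/\sqrt{m(n-m)}$ for $m<k\le n$. These weights are nonincreasing, since $n-m\ge m-1$, and they sum to $C_n$. Telescoping and $j(n-j)\le m(n-m)$ give
$$\sum_{k>j}w_k^2\le\frac1j\quad(1\le j\le n),\qquad\text{with equality for }j\le m.\tag{4}$$

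Put $s_0=0$. For $1\le j\le m$, put $s_j=1/w_{j+1}$ and $t_j=s_j-s_{j-1}\ge0$. For $0\le j\le m$, let $\theta^j_1=1$ and $\theta^j_k=\min\{1,s_jw_k\}$ for $k\ge2$. Then $\theta^0=e_1$, $\theta^m=\mathbf 1$, and
$$\theta^{j-1}_k=\theta^j_k=1\ \ (k\le j),\qquad\theta^j_k-\theta^{j-1}_k=t_jw_k\ \ (k>j).$$

For a uniformly random permutation $\pi$ of the players, define
$$z^j_i=x_i+\theta^j_{\pi(i)}(y_i-x_i),\qquad a^j_i=\mathbb E[F_i(z^j)\mid\pi(i)=1].$$
Then $a^0=F(y\mid x)$ and $a^m=F(y)$. Permuting the ranks $1,\dots,j$ changes neither $z^{j-1}$ nor $z^j$, so
$$a^j_i-a^{j-1}_i=\mathbb E[F_i(z^j)-F_i(z^{j-1})\mid\pi(i)\le j].$$
Jensen's inequality, (P1) and (4) now give
$$\|a^j-a^{j-1}\|^2\le\frac nj\,\mathbb E\!\!\sum_{i:\pi(i)\le j}\!\!\|F_i(z^j)-F_i(z^{j-1})\|^2\le\frac{n\beta^2}j\,\mathbb E\|z^j-z^{j-1}\|^2=\frac{\beta^2t_j^2}{j^2}\|y-x\|^2 .$$
The triangle inequality proves (3), because
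$$\sum_{j=1}^m\frac{t_j}j=\sum_{j=1}^mt_j\sum_{k>j}w_k^2=\sum_{k=2}^nw_k^2\,s_{\min\{k-1,m\}}=\sum_{k=2}^nw_k=C_n .$$
Optimality is proved in B.2.

To estimate $C_n$, use $\log\frac k{k-1}\le w_k\le\frac12(\frac1{k-1}+\frac1k)$ for $k\le m$, and $\log\frac nm\le\sqrt{(n-m)/m}\le1$. Since $m\le2n/3$, these give $\log n\le C_n\le\log m+1.08\le\log n+1$. ∎

### B.2 PROOF OF THEOREM 3.2

**Lemma B.1.** Let $0<b<B$, $\sigma\in\{-1,1\}$ and $r,\delta>0$. There is a Lipschitz map $g:\mathbb R^n\to\mathbb R^n$ such that

- $\|\operatorname{off}Dg\|\le\beta$ almost everywhere, and $g+\delta\,\mathrm{Id}$ is monotone;
- $g=0$ on $(-\infty,0]^n$;
- $g_i(t;r\mathbf 1)=\sigma br$ for all $i$ and all $t\le0$.

*Proof.* By rescaling $g\mapsto sg(\cdot/s)$, it suffices to treat $r=B/b=:1+\eta$. Write $u_{(1)}\le\dots\le u_{(n)}$ for the sorted coordinates of $u$. Let $\gamma$ equal $1$ on $(-\infty,0]$, equal $0$ on $[\eta,\infty)$, and be affine in between. With $K=B/\eta+\beta^2/(4\delta)$, set
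$$W(u)=\sum_{k=2}^nw_k\min\{(u_{(k)}-\eta)_+,1\},\qquad g_i(u)=\sigma\beta\,\gamma(u_i)W(u)+K(u_i)_+ .$$
This map is Lipschitz, and the last two properties are immediate.

Take $u$ with distinct coordinates outside $\{0,\eta,1+\eta\}$, of which $j$ lie below $\eta$. The vector $c=(\gamma(u_i))_i$ is supported on those $j$ coordinates, and $\nabla W(u)$ is supported on the others. Hence $\operatorname{off}Dg=\sigma\beta\,c\,\nabla W^\top$. This vanishes if $j=0$. Otherwise $\|c\|^2\le j$, and $\|\nabla W\|^2\le1/j$ by (4), so its norm is at most $\beta$.

Since $0\le W\le C_n$, the $i$-th diagonal entry of $Dg$ is at least $\beta^2/(4\delta)$ if $u_i>0$. It is zero otherwise. Writing $h'$ for the restriction of $h$ to $\{i:u_i>0\}$, we get
$$\langle h,Dg\,h\rangle\ge\frac{\beta^2}{4\delta}\|h'\|^2-\beta\|h\|\|h'\|\ge-\delta\|h\|^2.\qquad∎$$

For the upper bound in the theorem, let $y=\mathrm{GP}(x)$. The map $F(\cdot\mid x)$ is $\mu$-strongly monotone and vanishes at $y$. By (3),
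$$\mu\|y-x^\star\|\le\|F(x^\star\mid x)\|\le B\|x-x^\star\|.\tag{5}$$

For the lower bound, take $\sigma=r=1$ and $F=(\mu+\delta)\mathrm{Id}+g$. This is the joint gradient operator of the objectives $f_i=\int_0^{x_i}F_i(t;x_{-i})\,dt$. The game lies in $\mathcal G_n(\mu,\beta)$ and has $x^\star=0$. Moreover $\mathrm{GP}(\mathbf 1)=-\frac b{\mu+\delta}\mathbf 1$. Now let $b\to B$ and $\delta\to0$.

A smaller constant in (3) would improve (5) and contradict this example. So Theorem 3.1 is sharp too. ∎

### B.3 PROOF OF THEOREM 3.3

Translate so that $x^\star=0$, and let $y=\mathcal T_\lambda^F(x)$. By (1) and (3), $\|F(y)+\lambda(y-x)\|\le B\|y-x\|$. Taking the inner product with $y$ gives
$$\mu\|y\|^2+\frac\lambda2\big(\|y\|^2-\|x\|^2+\|y-x\|^2\big)\le B\|y-x\|\|y\|\le\frac\lambda2\|y-x\|^2+\frac{B^2}{2\lambda}\|y\|^2 .$$
Rearranging proves the first claim.

For the second, choose $b\in(0,B)$ with $\lambda<\frac{b^2}{8\mu}-\frac{b+\mu}2$. Equivalently, $\|(\lambda+\frac b2,\frac b2)\|>\lambda+\frac b2+\mu$. So there is $a\in\mathbb R^2$ with $\|a\|<1$ and
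$$\lambda(a_1-1)+\tfrac b2(a_1+a_2-1)>\mu.\tag{6}$$
Let $v=(1,1)/\sqrt2$ and $r=\langle v,a-e_1\rangle$. Then $r>0$, by (6) and $a_1<1$.

Let $\Sigma$ be a symmetric $2\times2$ matrix with first column $\lambda(a-e_1)+brv$. Its entry $\Sigma_{11}$ is the left side of (6). Taking $\Sigma_{22}$ large therefore gives $\Sigma\succeq(\mu+\delta)I$ for some $\delta>0$. With $g$ from Lemma B.1 and $\sigma=-1$, define
$$F_i(x)=\Sigma x_i+g_i(u)\,v,\qquad u_j=\langle v,x_j-e_1\rangle .$$
Each $F_i$ is a gradient in $x_i$, the game lies in $\mathcal G_n(\mu,\beta)$, and $F(0)=0$.

At $x=(a,\dots,a)$ we have $F_i(e_1;x_{-i})=\Sigma e_1-brv=\lambda(a-e_1)$. Thus $\mathcal T^F_\lambda(x)=(e_1,\dots,e_1)$, which is farther from $0$ than $x$ is. ∎

### B.4 PROOF OF PROPOSITION 3.4

Let $P=\mathbf 1\mathbf 1^\top/n$, $Q=I-P$ and $\Lambda=(1-\frac1n)\log\frac{n^2}{n-1}$. Since $\frac{n^2}{n-1}\ge n+1$,
$$\Lambda\ge\log(n+1)-1\qquad\text{and}\qquad\Lambda\ge\tfrac12\log(n+1)>\tfrac12 .$$
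The next lemma also supplies the links of the chain in Theorem 5.1.

**Lemma B.2.** There is $\Psi:\mathbb R^n\to\mathbb R$ with Lipschitz gradient such that

(a) $\partial_i\Psi(t\mathbf 1+he_i)=\Lambda t$ for all $t,h\in\mathbb R$ and all $i$;

(b) $\|\operatorname{off}\nabla^2\Psi\|\le12$ almost everywhere;

(c) $\Lambda P-5Q\preceq\nabla^2\Psi\preceq(\Lambda+4)I$ almost everywhere.

*Proof.* Set $H(0)=0$, and for $u\ne0$ define
$$q_i=u_i^2+\frac{\|u\|^2}n,\qquad\psi_i=\log\Big(1+\frac{nu_i^2}{\|u\|^2}\Big),\qquad H(u)=\frac12\sum_iq_i\psi_i .$$
Let $\Psi(x)=\frac\Lambda2\|x\|^2-H(Qx)$.

At $u=Qe_i$ we have $q_i=\sum_{j\ne i}q_j=1-\frac1n$, $\psi_i=\log n$, and $\psi_j=\log\frac n{n-1}$ for $j\ne i$. So $H(hQe_i)=\Lambda h^2/2$. Therefore $\Psi(t\mathbf 1+he_i)=\frac\Lambda2nt^2+\Lambda th$, which gives (a).

Since $\psi_i=\log(2nq_i/\sum_jq_j)$, we have $\sum_iq_i\nabla\psi_i=0$. Hence $\partial_iH=u_i(\psi_i+\bar\psi)$, where $\bar\psi=\frac1n\sum_j\psi_j$. The Hessian is scale invariant, so assume $\|u\|=1$. Then $\nabla\psi_i=\frac{2nu_i}{1+nu_i^2}(I-uu^\top)e_i$. Thus $\nabla^2H=D+E$, where $D=\operatorname{diag}(\psi_i)$ and
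$$E=\bar\psi I+\operatorname{diag}\Big(\frac{2nu_i^2}{1+nu_i^2}\Big)(I-uu^\top)+u\,\nabla\bar\psi^\top .$$
The three terms have norms at most $\log2$, $2$ and $1$. The first bound is Jensen's inequality, and the third uses $\frac{2|u_i|}{1+nu_i^2}\le n^{-1/2}$. So $\|E\|\le4$.

Wherever $Qx\ne0$, we have $\nabla^2\Psi=\Lambda I-Q(D+E)Q$ with $0\preceq D\preceq\log(n+1)I$. This gives (c). As $\nabla H$ is continuous at $0$, it also shows that $\nabla\Psi$ is Lipschitz.

Finally, $\log(1+t^2)\le|t|$ gives $\|DP\|^2=\frac1n\sum_i\psi_i^2\le1$. Since $QDQ=D-PD-QDP$, the matrix $\nabla^2\Psi$ is within distance $6$ of the diagonal matrix $\Lambda I-D$. Removing the diagonal of a matrix at most doubles its norm, which gives (b). ∎

To prove the proposition, let $\alpha=\beta/17$ and give every player the objective $\frac\mu2\|x\|^2+\alpha\Psi(x)+\frac{5\alpha}2\|Qx\|^2$. By (b), (c) and $\|\operatorname{off}Q\|\le1$, this game lies in $\mathcal G_n(\mu,\beta)$. By (a), $x^\star=0$ and
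$$\mathcal T^F_\lambda(t\mathbf 1)=\Big(1-\frac{\mu+\alpha\Lambda}{\mu+\lambda+5\alpha(1-1/n)}\Big)t\mathbf 1 .$$
The hypothesis implies $\alpha(\Lambda-10)>\mu+2\lambda$, so the factor is below $-1$. ∎

### B.5 PROOF OF LEMMA 4.1

Translate so that $p=0$, and define $\phi(x)=\int_0^1\langle G(tx),x\rangle dt$. Strong monotonicity gives
$$\tfrac\nu2\|x\|^2\le\phi(x)\le\langle G(x),x\rangle-\tfrac\nu2\|x\|^2.\tag{7}$$
Applying (P2) to the triangle $0,x',x$, and monotonicity along $[x',x]$, gives
$$\phi(x)-\phi(x')\le\langle G(x),x-x'\rangle+\beta\|x\|\|x-x'\|.\tag{8}$$

Fix $k$, and write $g=G(x^k)$ and $s=\|x^k-y^k\|$. By (3), $\|g+M(x^k-y^k)\|\le Ms/2$. Squaring and using $Ma_k^2\le A_k$ yields
$$\tfrac12a_k^2\|g\|^2\le A_k\langle g,y^k-x^k\rangle-\tfrac38MA_ks^2 .$$
Since $A_k=A_{k-1}+a_k$, the definitions of $y^k$ and $z^k$ then give
$$\tfrac12\|z^k\|^2-\tfrac12\|z^{k-1}\|^2\le-a_k\langle g,x^k\rangle-A_{k-1}\langle g,x^k-x^{k-1}\rangle-\tfrac38MA_ks^2 .$$
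Let $V_k=A_k\phi(x^k)+\frac12\|z^k\|^2$. By (7) and (8),
$$V_k-V_{k-1}\le-\tfrac\nu2a_k\|x^k\|^2-\tfrac38MA_ks^2+\beta A_{k-1}\|x^k\|\|x^k-x^{k-1}\| .$$

We have $A_{k-1}(x^k-x^{k-1})=A_k(x^k-y^k)+a_k(z^{k-1}-x^k)$. By Young's inequality, the last term above is therefore at most
$$\frac{MA_ks^2}4+\Big(\frac{\beta^2A_k}{Ma_k}+\frac\nu8+\beta\Big)a_k\|x^k\|^2+\frac{2\beta^2a_k}\nu\|z^{k-1}\|^2 .$$
Here $A_k/a_k=(k+1)/2\le4M/\nu$ and $\beta\le\nu/10$, so the bracket is below $\nu/2$. Hence $V_k\le(1+\nu a_k/25)V_{k-1}$.

The choice of $K$ gives $9\le\nu A_K\le14$. Using (7) once more,
$$\|x^K\|^2\le\frac{2V_K}{\nu A_K}\le\frac{e^{14/25}}9\|x^0\|^2\le\frac14\|x^0\|^2.\qquad∎$$

### B.6 PROOF OF THEOREM 4.2

Fix an epoch and write $c=c^t$. We first show that
$$\|G^0(y)\|\le\nu\|y-c\|.\tag{9}$$
Each $G^s$ comes from a game in $\mathcal G_n(2^s\nu,\beta)$. Let $p^s$ be its zero and $r_s=\|u^s-p^s\|$. Lemma 4.1 gives $\|u^{s+1}-p^s\|\le r_s/8$ for $s<S$.

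Since $G^s(p^{s+1})=2^s\nu(u^{s+1}-p^{s+1})$, monotonicity gives $\langle u^{s+1}-p^{s+1},p^{s+1}-p^s\rangle\ge0$. So $r_{s+1}\le\|u^{s+1}-p^s\|$, and $r_s\le8^{-s}r_0$. By Theorem 3.2, $\|y-p^S\|\le r_S/2$.

With $u^{S+1}=y$, we thus have $\|u^{s+1}-u^s\|\le\frac32r_s$ for all $s\le S$. Summing gives $\|y-u^s\|\le2\cdot8^{-s}r_0$. By (3) and $B\le2^{S-1}\nu$,
$$\|G^0(y)\|\le B\|y-u^S\|+\sum_{s=1}^S2^{s-1}\nu\|y-u^s\|\le\Big(\frac3{16}+\frac13\Big)\nu r_0 .$$
On the other hand, $\|y-c\|\ge r_0-\|u^1-p^0\|-\|y-u^1\|\ge\frac58r_0$. This proves (9).

Now consider
$$h(u)=\tfrac\nu2\|u-c\|^2+\langle F(y),u-y\rangle+\mu\|u-y\|^2=\tfrac\nu2\|y-c\|^2+\langle G^0(y),u-y\rangle+(\tfrac\nu2+\mu)\|u-y\|^2 .$$
Its minimizer is $c^{t+1}$, and $h\ge0$ by (9). Together with strong monotonicity of $F$, this gives
$$\tfrac{\nu+2\mu}2\|c^{t+1}-x^\star\|^2\le h(x^\star)\le\tfrac\nu2\|c-x^\star\|^2 .$$

An epoch takes at most $2+42\sum_{s<S}\sqrt{1+2B/(2^s\nu)}$ rounds. This is $\mathcal O(1+\sqrt{B/\nu})$, since $2^s\nu<2B$ for $1\le s<S$. Multiplying by the $\mathcal O(\frac\nu\mu\log\epsilon^{-1})$ epochs completes the proof. ∎

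### B.7 PROOF OF THEOREM 5.1

**The game.** Translate so that $x^0=0$. Let $\alpha=\beta/70$ and $\ell=\lfloor\sqrt{2\Lambda}\rfloor\ge1$. Take a large integer $N>R+\ell$ and set $d=N+n(R+1)$.

For orthonormal $v_1,\dots,v_N\in\mathbb R^d$, to be chosen below, define $\xi_k(x)=(\langle v_k,x_i\rangle)_{i=1}^n\in\mathbb R^n$. Put $\xi_0=\mathbf 1$, and $\xi_k=0$ for $k>N$. Let $\bar x$ be the average action, and let
$$J=\frac{\mathbf 1\mathbf 1^\top-I}{n-1}=P-\frac{Q}{n-1}.$$
With $\Psi$ from Lemma B.2, define
$$\Phi(x)=\frac\mu2\|x\|^2+10\alpha\sum_i\|x_i-\bar x\|^2+\alpha\sum_{k=0}^N\Psi(\xi_k-\xi_{k+1}),$$
$$F_i(x)=\nabla_{x_i}\Phi(x)+\alpha\sum_{k=1}^N\big[J(\xi_{k+\ell}-\xi_k)\big]_i\,v_k.\tag{10}$$
Since $J$ has zero diagonal, the last sum does not depend on $x_i$. So $F_i$ is a gradient in $x_i$.

**The game belongs to the class.** For a direction $h$, put $\eta_k=(\langle v_k,h_i\rangle)_i$ for $1\le k\le N$, and $\eta_k=0$ for all other integers $k$. Let $\Delta_k=\eta_k-\eta_{k+1}$, so that $\sum_k\|\Delta_k\|^2\le4\|h\|^2$.

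By (b), the $\Psi$ terms contribute at most $48\alpha$ to $\|\operatorname{off}DF\|$. The averaging term contributes at most $20\alpha$, and the $J$ term at most $2\alpha$. The total is at most $\beta$.

For monotonicity, note that $4\sum_i\|h_i-\bar h\|^2\ge\sum_k\|Q\Delta_k\|^2$. So (c) gives
$$\langle h,\nabla^2\Phi\,h\rangle\ge\mu\|h\|^2+\alpha\Lambda\sum_k\|P\Delta_k\|^2 .$$
Since $J$ is symmetric and $J\preceq P$, Cauchy–Schwarz gives
$$\sum_{k\in\mathbb Z}\langle\eta_k,J(\eta_{k+\ell}-\eta_k)\rangle=-\frac12\sum_{k\in\mathbb Z}\langle\eta_{k+\ell}-\eta_k,J(\eta_{k+\ell}-\eta_k)\rangle\ge-\frac{\ell^2}2\sum_k\|P\Delta_k\|^2 .$$
As $\ell^2\le2\Lambda$, the operator $F$ is $\mu$-strongly monotone.

**One direction is revealed per round.** Suppose $\xi_k(x)=0$ for all $k\ge r$. At any point $(y_i;x_{-i})$, the vectors $\xi_k$ with $k\ge r$ are multiples of $e_i$. By (a) with $t=0$, the $\Psi$ terms with $k\ge r$ contribute nothing to $F_i$. Also $[J\xi_k]_i=0$ for $k\ge r$. Hence the entire function $F(\cdot\mid x)$ is determined by $x$ and $v_1,\dots,v_r$.

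Now run the algorithm. When it broadcasts $x^r$, choose $v_r$ orthogonal to $v_1,\dots,v_{r-1}$ and to all blocks of $x^1,\dots,x^r$. Answer with the function just described. At the end, choose $v_{R+1},\dots,v_N$ orthogonal to all broadcast blocks and to the blocks of $\hat x$. The choice of $d$ makes this possible. All answers agree with the resulting game, and $\xi_k(\hat x)=0$ for $k>R$.

**The equilibrium decays slowly.** Let $\delta>0$ solve
$$\mu/\alpha=2\Lambda(\cosh\delta-1)+1-e^{-\ell\delta}.\tag{11}$$
Let every block of $\tilde x$ equal $\sum_{k=1}^Ne^{-\delta k}v_k$. Then $F_i(\tilde x)$ lies in the span of the $v_k$. By (a) and $J\mathbf 1=\mathbf 1$, its $v_k$ component for $k\le N-\ell$ is
$$e^{-\delta k}\big[\mu-2\alpha\Lambda(\cosh\delta-1)-\alpha(1-e^{-\ell\delta})\big]=0 .$$
The remaining $\ell$ components are $\mathcal O(e^{-\delta N})$. So $\|\tilde x-x^\star\|\le\|F(\tilde x)\|/\mu\to0$ as $N\to\infty$, uniformly in the choice of the $v_k$.

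We have $\|\hat x-\tilde x\|^2\ge n\sum_{k=R+1}^Ne^{-2\delta k}$ and $\|\tilde x\|^2=n\sum_{k=1}^Ne^{-2\delta k}$. For $N$ large enough, depending only on $n,\mu,\beta,R$, it follows that
$$\|\hat x-x^\star\|^2\ge\tfrac12e^{-2\delta R}\|x^\star\|^2 .$$

It remains to bound $\delta$. Equation (11) gives $\mu/\alpha\ge\Lambda\delta^2$. Using $1-e^{-t}\ge t-t^2/2$ and $\ell^2\le2\Lambda$, it also gives $\mu/\alpha\ge\ell\delta$. Since $\Lambda\ge\frac12\log n$ and $\ell\ge\frac12\sqrt{\log n}$,
$$\chi^2=\frac{\beta^2\log n}{\mu^2}+\frac{\beta\log n}\mu\le\frac{140^2+140}{\delta^2}.$$
Thus $\delta\le141/\chi$, which proves the theorem. Corollary 5.2 follows by combining it with Theorem 4.2. ∎

# C DISCUSSION OF COMMUNICATION COMPLEXITY

**Smooth local objectives.** Suppose also that every $f_i(\cdot;x_{-i})$ is $L$-smooth, with $L\ge2(\beta+\mu)$. Then Corollary 5.2 holds with
$$\chi=\frac{\sqrt{(\beta+\mu)\min\{\beta\log n,\,L\}}}{\mu}.$$

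For the upper bound, mollify and write $F(y)-F(x)=(D+E)(y-x)$ and $F(y\mid x)-F(x)=D'(y-x)$. Here $\|E\|\le\beta$ and $0\preceq D,D'\preceq LI$. So (2) holds with $L_c=\beta+L$, and Section 4 applies with $B=\min\{C_n\beta,\beta+L\}$.

For the lower bound, scale $\Psi$ down so that $\Lambda$ becomes $\Lambda'=\min\{\Lambda,L/\beta\}$. Lemma B.2 then holds with $\Lambda'$. By (c), the local smoothness of (10) is at most $\mu+\alpha(4\Lambda'+36)\le L$.

Thus the complexity grows with the number of players until $\log n$ is of order $L/\beta$, and then saturates.

**Potential games.** If $F$ is a gradient, the last term of (8) is absent. Lemma 4.1 then applies to $F$ directly with $\nu=\mu$. Deleting the $J$ term from (10), and the term $1-e^{-\ell\delta}$ from (11), gives a matching instance. The complexity of this subclass is therefore $\Theta\big(\sqrt{\beta\log n/\mu}\,\log\epsilon^{-1}\big)$ whenever $\beta\log n\ge\mu$ and $\epsilon\le1/4$. The factor $\sqrt{\log n}$ remains even when the players do not compete.
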